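# Decentralized SGD Can Match Gradient Tracking: Sharp Heterogeneity Rates and Optimal Communication by Signed Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** On heterogeneous data, the error of Decentralized Stochastic Gradient Descent (DSGD) after $T$ rounds contains a term of order $1/T$ that is usually regarded as inherent to the algorithm. We determine how much of it remains when clients may post-process their own iterates. We leave DSGD unchanged and output a signed average of a single run, with weights of total mass at most $2$. If the losses have $s+1$ derivatives, the heterogeneity term becomes $\tilde O(T^{-s})$, while the noise terms keep their best known form. For non-increasing step sizes, no function of the trajectory achieves a better exponent. For analytic losses the term disappears, and DSGD matches the bounds of gradient tracking up to logarithms, after a burn-in. Without noise, a second choice of weights gives the accelerated rate: plain decentralized gradient descent attains the communication lower bound for all decentralized first-order methods, on quadratic losses and on analytic losses of moderate heterogeneity.

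## 1 INTRODUCTION

In DSGD, each client takes a stochastic gradient step and then averages its model with those of its neighbors (Nedić and Ozdaglar, 2009; Lian et al., 2017). Its main weakness is data heterogeneity. To reach distance $\epsilon$ from the solution, it needs a number of rounds proportional to the heterogeneity and to $1/(p\epsilon)$, where $p$ is the spectral gap of the network (Koloskova et al., 2020). The recent analysis of Takezawa et al. (2026) improves the noise term but keeps this one, which it describes as inherent to DSGD. The standard remedy is to change the algorithm, as in EXTRA and gradient tracking (Shi et al., 2015; Di Lorenzo and Scutari, 2016; Koloskova et al., 2021).

Versini, Mangold and Dieuleveut (2026) proposed another route. They expanded the stationary bias of DSGD to first order in the step size and cancelled that order by combining two runs. This Richardson-Romberg extrapolation improves $1/\epsilon$ to $1/\sqrt\epsilon$ without a tracking variable. It raises a basic question: *how well can the solution be recovered from the iterates of plain DSGD, and can this compete with the methods designed to replace it?*

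There are two obstacles. Classical high-order extrapolation has exponentially large weights, which amplify the gradient noise. It also waits for the iteration to forget its initial point, which takes the square of the optimal number of rounds. We remove the first obstacle in the stochastic setting and the second in the deterministic one. Our contributions are the following:

- In Section 3, we show that deterministic DSGD (DGD) on quadratic losses, followed by a fixed linear combination of its iterates, reaches a small accuracy $\epsilon$ in $O(\sqrt{\kappa/p}\,\log(1/\epsilon))$ rounds, where $\kappa$ is the condition number. This matches the lower bound of Scaman et al. (2017), **without momentum, dual variables or repeated gossip**. The result extends to analytic losses.
- In Section 4, we construct **bounded** weights for DSGD. For losses with $s+1$ derivatives, they reduce the cost of heterogeneity from $\epsilon^{-1}$ to $\tilde O(\epsilon^{-1/s})$, and for analytic losses to a polylogarithm. The same weights work for every $s$ and preserve linear speed-up. The result also covers periodic graph sequences and Local SGD.
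- In Section 5, we prove that the exponent $1/s$ is **optimal** among all estimators built from the trajectory and all non-increasing step sizes. In particular, the exponent $1/2$ of Versini et al. is the best possible under their bound on the third derivative.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of linear and multilinear maps. The Frobenius norm is $\|\cdot\|_F$ and the pseudo-inverse is $\dagger$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides logarithms. An $m\times m$ matrix acts on $\mathbb R^{md}$ blockwise. We set $P=\frac1m\mathbf 1\mathbf 1^\top$ and $Q=I-P$.

## 2 PROBLEM SETTING

**Decentralized Learning.** Let $\theta^\star$ minimize $\frac1m\sum_{k=1}^m f_k$ over $\mathbb R^d$. For stacked models $\Theta=(\theta^{(1)},\dots,\theta^{(m)})$, let $F(\Theta)=\sum_kf_k(\theta^{(k)})$, and let $\Theta^\star=\mathbf 1\otimes\theta^\star$. From any $\Theta_0$, DSGD iterates
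$$\Theta_{t+1}=W\big(\Theta_t-\gamma_t(\nabla F(\Theta_t)+\xi_{t+1})\big).\tag{DSGD}$$
DGD is the case $\xi=0$. A *signed average* is an output
$$\widehat\Theta=\sum_{t\le T}w_t\Theta_t,\qquad \sum_tw_t=1,$$
with real weights fixed before the run. Each client computes its own block in one accumulator, which is never communicated or fed back.

**Assumptions.**

**A1.** Each $f_k$ is $C^2$, $\mu$-strongly convex and $L$-smooth. We set $\kappa=L/\mu$.

**A2.** The matrix $W$ is doubly stochastic and fixes only constant vectors. We set $\Lambda=2\|(I-W)^\dagger W\|$.

For symmetric $W$ with $p=1-\lambda_2(W)$, we have $\Lambda\le2/p$.

**A3($s$)**, for $s\in\{2,3,\dots,\infty\}$**.** For some $R\in(0,\infty]$, each $f_k$ is $C^{s+1}$ on the ball $\|\theta-\theta^\star\|<R$, where it satisfies
$$\|\nabla^{j+1}f_k(\theta)\|\le j!\,\mu R^{1-j}\qquad\text{for all integers }2\le j\le s.$$

A bounded third derivative gives A3(2). Losses that are real-analytic near $\theta^\star$ satisfy A3($\infty$) for some $R$, and quadratics correspond to $R=\infty$. Logistic regression with features of norm at most one and penalty $\frac\mu2\|\theta\|^2$ satisfies A3($\infty$) with $R=\min(\mu,1)$, by Cauchy's estimate for the sigmoid.

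**A4.** Given the past, the blocks $\xi^{(k)}_{t+1}$ are independent and centered, with second moment at most $\sigma^2$.

We measure heterogeneity by $\zeta_\star=\|\nabla F(\Theta^\star)\|$, and we define
$$K=\kappa(1+\Lambda)+\frac{\Lambda\sqrt\kappa\,\zeta_\star}{\mu R},\qquad D_0=\|\Theta_0-\Theta^\star\|+\frac{\zeta_\star}\mu .$$

**Step sizes.** We use a standard $1/t$ schedule with two integer parameters:
$$\gamma_t=\frac{16J}{\mu(t+b)},\qquad b=Jh,\qquad J\ge1,\qquad h\ge2^{14}K.\tag{1}$$
The order $J$ will be logarithmic in $1/\epsilon$. We have not optimized the constants.

## 3 DETERMINISTIC ALGORITHM

We first expand the whole trajectory in the step size, to arbitrary order. Let
$$\beta_s=R\Big(\frac{16\Lambda\sqrt\kappa\,\zeta_\star}{\mu Rh}\Big)^s,$$
with $\beta_s=0$ if $s=\infty$ or $R=\infty$.

**Proposition 3.1.** *Assume A1, A2 and A3($s$), and run DGD with step sizes (1). There is a vector polynomial $\varphi_J$ of degree at most $J$, with $\varphi_J(0)=0$, such that*
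$$\|\Theta_t-\Theta^\star-\varphi_J(\gamma_t)\|\le64^{-J}D_0+\beta_s\qquad\text{for all }t\ge b.$$

We prove this in Appendix A.1. The coefficients of $\varphi_J$ are unknown, but they are cancelled by any weights with $\sum_tw_t\gamma_t^j=0$ for $1\le j\le J$.

The expansion only applies after $b\gtrsim KJ$ rounds. Our first main result shows that it can be exploited long before these rounds take place.

**Theorem 3.2.** *Assume A1, A2 with $W$ symmetric, and A3($\infty$). Run DGD with step sizes (1), where $J\ge\log_2h$. Let $\ell\in\{0,\dots,J\}$ satisfy $32^\ell\ge16(3Jh)^6D_0/R$, and set*
$$T=\ell h+\lceil6J\sqrt h\,\rceil .$$
*There are explicit weights, depending only on $(J,h,\ell)$, such that $\|\widehat\Theta-\Theta^\star\|\le2^{-J}D_0$.*

**Corollary 3.3.** *Under these assumptions on the losses and on $W$, accuracy $\|\widehat\Theta-\Theta^\star\|\le\epsilon\le D_0/2$ is reached with*
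$$T\lesssim\sqrt K\log\frac{D_0}\epsilon+K\log\Big(2K+\frac{D_0}R\Big).$$
*For quadratic losses, it is reached with*
$$T\lesssim\sqrt{\kappa(1+\Lambda)}\,\log\Big(2\kappa(1+\Lambda)+\frac{D_0}\epsilon\Big).$$

The proofs are in Appendices A.2 and A.3. Their main step shows that the trajectory is the moment sequence of a vector measure on $[-1,1]$ of polynomial mass. This holds even though the recursion is nonlinear and time-varying, and $W$ does not commute with the Hessians. Since $z^t$ is close on $[-1,1]$ to a polynomial of degree $O(\sqrt{tJ})$, each client can predict its late iterates from its early ones. It then extrapolates the predictions.

*Optimality.* For every gap $p$, Scaman et al. (2017, Corollary 2) give a network and quadratic losses on which every black-box method needs $\Omega(\sqrt{\kappa/p}\log(1/\epsilon))$ communication rounds. Our bounds are dimension-free and match this as $\epsilon\to0$. They do so for all quadratics, and for analytic losses with $\zeta_\star\lesssim\sqrt{L\mu}\,R$.

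*Precision.* The weights of Theorem 3.2 can be exponentially large in $T$. Like the lower bound, the theorem concerns exact gradients and exact arithmetic. Noise requires a different construction.

## 4 STOCHASTIC ALGORITHM

The network affects the noise through
$$\nu=\frac1m\sum_{t\ge1}\|W^t-P\|_F^2 .$$
For symmetric $W$, this equals $\frac1m\sum_{i\ge2}\lambda_i^2/(1-\lambda_i^2)$, the quantity used by Takezawa et al. (2026).

**Theorem 4.1.** *Assume A1, A2, A3($s$) and A4. Run DSGD with step sizes (1), where $h\ge4J$, for $T=32J^3h$ rounds. There are weights with $\sum_t|w_t|\le2$, depending only on $(J,h)$, such that*
$$\Big(\frac1m\mathbb E\|\widehat\Theta-\Theta^\star\|^2\Big)^{1/2}\le\frac{64\sigma}\mu\sqrt{\frac J{mT}}+\frac{4096\,J\sigma\sqrt{\kappa\nu}}{\mu T}+\frac2{\sqrt m}\big(\beta_s+64^{-J}D_0\big).$$

We give the proof in Appendix B. The weights can be computed offline by linear programming. The left-hand side measures the clients' own outputs, with no final averaging over the network.

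**Corollary 4.2.** *Let $\epsilon\le D_0/2$ and $J=\lceil\log_2(D_0/\epsilon)\rceil$. Under the same assumptions, $\frac1m\mathbb E\|\widehat\Theta-\Theta^\star\|^2\le\epsilon^2$ is reached with*
$$T\lesssim\frac{J\sigma^2}{\mu^2m\epsilon^2}+\frac{J\sigma\sqrt{\kappa\nu}}{\mu\epsilon}+J^3(K+J)+J^3\,\frac{\Lambda\sqrt\kappa\,\zeta_\star}{\mu R}\Big(\frac R{\sqrt m\,\epsilon}\Big)^{1/s}.$$
*The last term is absent if $s=\infty$ or $R=\infty$.*

In the comparisons below, $W$ is symmetric with spectrum bounded away from $-1$. Bounds on function values are converted to distances by strong convexity.

*Comparison with DSGD.* The two noise terms are those of Takezawa et al. (2026), although they need the variance bound only at $\theta^\star$. Their heterogeneity term corresponds to $s=1$ in our formula. The exponent of Versini et al. (2026) corresponds to $s=2$.

*Comparison with gradient tracking.* Koloskova et al. (2021) prove that gradient tracking needs at most
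$$\tilde O\Big(\frac{\sigma^2}{\mu^2m\epsilon^2}+\frac{\sigma\sqrt{\kappa/p}}{\mu\epsilon}+\frac\kappa p\Big)$$
rounds. Since $\nu\lesssim1/p$, Corollary 4.2 is at least as good on quadratics, up to logarithms and for any heterogeneity. On analytic losses, the only extra cost is the second term of $K$, which does not depend on $\epsilon$.

*Linear speed-up.* Consider analytic losses, and fix $\mu,L,\sigma,R$ and the per-client heterogeneity $\zeta_\star/\sqrt m$. Up to logarithms, the first term of Theorem 4.1 dominates once $T\gtrsim m\nu+\sqrt m(1+\Lambda)$. On a ring this is $m^{5/2}$ rounds. The corresponding bounds are $m^5$ for the last iterate of DSGD (Pu et al., 2022) and $m^3$ for Exact Diffusion (Yuan et al., 2023).

**Local Steps and Changing Graphs.** Theorem 4.1 does not require symmetry, so it extends to periodic communication.

**Corollary 4.3.** *Suppose that round $t$ uses a doubly stochastic matrix $W_t$, that $(W_t)$ has period $\tau$, and that $W_{\tau-1}\cdots W_0$ satisfies A2. Let $W^\sharp$ be the $\tau m\times\tau m$ matrix whose block $(i+1\bmod\tau,\,i)$ is $W_i$ and whose other blocks are zero. Compute $\Lambda$ from $W^\sharp$, multiply $\zeta_\star$ and $D_0$ by $\sqrt\tau$, and set*
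$$\nu=\sup_t\frac1m\sum_{i=0}^t\|W_t\cdots W_i-P\|_F^2.$$
*Then Theorem 4.1 holds whenever $h\ge\max(2^{14}K,4J\tau)$ is a multiple of $\tau$, with weights depending on $(J,h,\tau)$. For Local SGD with $\tau$ local steps, $\Lambda\le2\tau$ and $\nu\le\tau$.*

For instance, on quadratic losses Local SGD needs only
$$\tilde O\Big(\frac{\sigma^2}{\mu^2m\tau\epsilon^2}+\frac{\sigma\sqrt{\kappa/\tau}}{\mu\epsilon}+\kappa\Big)$$
communications. Heterogeneity enters only through logarithms, and the clients keep no control variates.

## 5 LIMITS OF POST-PROCESSING

We now show that the last term of Corollary 4.2 is necessary. This holds even for a nonlinear estimator that sees the entire network.

**Theorem 5.1.** *Let $2\le s<\infty$, let $\mu,\zeta,R\in(0,\infty)$ and $\Lambda\ge2$, and let $T\ge\Lambda\max(1,\zeta/(\mu R))$. There are a symmetric two-client network with parameter $\Lambda$, an initial point, and two problems in dimension one with the following properties.*

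1. *Both problems satisfy A1 with $L=4\mu$ and A3($s$) with radius $R$. Both have $\zeta_\star\le\zeta$ and $D_0\le2\zeta/\mu$.*
2. *For all non-increasing step sizes in $[0,1/L]$, DGD produces the same iterates and gradients on both problems up to time $T$.*
3. *Their solutions differ by at least $c_sR\big(\Lambda\zeta/(\mu RT)\big)^s$, where $c_s>0$ depends only on $s$.*

*Moreover, the first problem is quadratic. On it, every convex combination of the first client's iterates has error at least $\Lambda\zeta/(51\mu T)$.*

We prove this in Appendix C. On one of the two problems, any estimator errs by at least half the distance between the solutions. The dependence of $\beta_s$ on $T,\Lambda,\zeta_\star$ and $R$ is therefore optimal up to logarithms. We make no such claim for its dependence on $\kappa$ and $m$. The last statement shows that negative weights are essential, even for quadratics.

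## 6 CONCLUSION

The cost of heterogeneity in DSGD depends on how its trajectory is read. With positive averages it is of order $\epsilon^{-1}$. With the best possible estimator it is $\epsilon^{-1/s}$ up to logarithms, and one bounded signed average achieves this for every $s$. On quadratics, the plain iteration contains enough information to match gradient tracking under noise, and to reach the optimal communication complexity without noise.

Our constants are large, and we have not tested the estimators numerically. Random graph sequences, and acceleration in the presence of noise, remain open for this approach.

## References

- Bach (2021). On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*
- Berahas, Bollapragada, Keskar, Wei (2019). Balancing communication and computation in distributed optimization. *IEEE Trans. Autom. Control.*
- Di Lorenzo, Scutari (2016). NEXT: In-network nonconvex optimization. *IEEE Trans. Signal Inf. Process. Netw.*
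- Dieuleveut, Durmus, Bach (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*
- Ehlich, Zeller (1964). Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.*
- Kluger, Attia, Koren (2026). Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757.
- Koloskova, Lin, Stich (2021). An improved analysis of gradient tracking for decentralized machine learning. *NeurIPS.*
- Koloskova, Loizou, Boreiri, Jaggi, Stich (2020). A unified theory of decentralized SGD with changing topology and local updates. *ICML.*
- Kovalev, Salim, Richtárik (2020). Optimal and practical algorithms for smooth and strongly convex decentralized optimization. *NeurIPS.*
- Lian, Zhang, Zhang, Hsieh, Zhang, Liu (2017). Can decentralized algorithms outperform centralized algorithms? *NeurIPS.*
- Low, Kliuchnikov, Wiebe (2019). Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679.
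- Mangold, Durmus, Dieuleveut, Samsonov, Moulines (2025). Refined analysis of federated averaging and federated Richardson-Romberg. arXiv:2412.01389.
- Nedić, Ozdaglar (2009). Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Autom. Control.*
- Newman, Rivlin (1976). Approximation of monomials by lower degree polynomials. *Aequationes Math.*
- Pu, Olshevsky, Paschalidis (2022). A sharp estimate on the transient time of distributed stochastic gradient descent. *IEEE Trans. Autom. Control.*
- Sachdeva, Vishnoi (2014). Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*
- Scaman, Bach, Bubeck, Lee, Massoulié (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML.*
- Scieur, d'Aspremont, Bach (2016). Regularized nonlinear acceleration. *NeurIPS.*
- Shi, Ling, Wu, Yin (2015). EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM J. Optim.*
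- Sun, Yuan (2026). Accelerated decentralized stochastic gradient descent for strongly convex optimization. arXiv:2606.07496.
- Takezawa, Koloskova, Stich (2026). Improved convergence analysis of topology dependence in decentralized SGD. *ICML*; arXiv:2606.09154.
- Versini, Mangold, Dieuleveut (2026). Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021.
- Yuan, Alghunaim, Huang (2023). Removing data heterogeneity influence enhances network topology dependence of decentralized SGD. *JMLR.*

---

# Supplementary Materials

After further discussion of earlier work, the proofs are arranged as follows.

- Appendix A proves the expansion of the trajectory, its moment representation and the accelerated rate.
- Appendix B constructs the bounded weights and controls the noise.
- Appendix C proves the lower bound.

We use Markov's inequality for polynomials twice: a polynomial $p$ of degree $n$ on an interval of length $a$ satisfies $\|p'\|_\infty\le2n^2\|p\|_\infty/a$. Taking inner products with unit vectors extends it to vector coefficients.

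## Additional Related Work

**Modified Algorithms.** Besides tracking, one can remove the bias by gossiping many times per gradient step (Berahas et al., 2019). Optimal deterministic methods combine dual variables, momentum and Chebyshev gossip (Scaman et al., 2017; Kovalev et al., 2020). Accelerated stochastic methods (Sun and Yuan, 2026; Kluger et al., 2026) obtain a square-root dependence on the gap, which Theorem 4.1 does not. These methods need no higher derivatives, but they all change the iteration. Our results concern DSGD itself.

**Richardson-Romberg.** Extrapolation in the step size was analyzed for SGD by Dieuleveut et al. (2020), for federated averaging by Mangold et al. (2025), and for DSGD by Versini et al. (2026). Lemma A.1 builds on the consensus and disagreement equations of the last paper. Bach (2021) studies extrapolation in the iteration count and in regularization parameters. Scieur et al. (2016) accelerate gradient descent by combining its iterates, treating the nonlinearity as a perturbation.

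**Approximation Theory.** The low-degree approximation of $z^t$ is due to Newman and Rivlin (1976). We use its random-walk form, as presented by Sachdeva and Vishnoi (2014). The grid argument in Lemma B.1 is of the type used by Ehlich and Zeller (1964). Low et al. (2019) obtain well-conditioned extrapolation from a quadratic range of step counts, in the context of Hamiltonian simulation.

## A DETERMINISTIC DECENTRALIZED GRADIENT DESCENT

Set $g=\nabla F(\Theta^\star)$, $A=\nabla^2F(\Theta^\star)$ and
$$N(x)=\sum_{2\le j<s}\frac1{j!}\nabla^{j+1}F(\Theta^\star)[x,\dots,x],\qquad q(x)=g+Ax+N(x).$$
Optimality of $\theta^\star$ gives $Pg=0$. The derivatives of $F$ are block diagonal, so the $j$-linear map in $N$ has norm at most $\mu R^{1-j}$. Taylor's formula gives
$$\|\nabla F(\Theta^\star+x)-q(x)\|\le\mu R(\|x\|/R)^s\qquad\text{for }\|x\|<R,\tag{2}$$
where the right-hand side is zero if $s=\infty$ or $R=\infty$.

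Let
$$r=\frac1{16\mu K},\qquad D=r\Lambda\sqrt\kappa\,\zeta_\star,\qquad \eta=\frac\mu{16J},\qquad u^+=\frac u{1+\eta u}.$$
The definitions imply
$$rL(1+\Lambda)\le\tfrac1{16},\qquad D\le\min\big(\tfrac R{16},\tfrac{\zeta_\star}\mu\big),\qquad\gamma_0\le\tfrac r{64},\qquad\gamma_{t+1}=\gamma_t^+.\tag{3}$$

### A.1 Expansion of the Trajectory

We first construct a curve that DGD follows up to a high-order error.

**Lemma A.1.** *There is a series $\varphi(u)=\sum_{j\ge1}a_ju^j$ with $\sum_j\|a_j\|r^j\le D$ and the following property. If $\varphi_J$ is its truncation at degree $J$ and $\psi=\varphi-\varphi_J$, then for $0\le u\le r$,*
$$\varphi(u^+)=W\big(\varphi(u)-u\,q(\varphi(u))\big)+\psi(u^+)-\psi(u).\tag{4}$$

*Proof.* Define the norms $|x|=(x^\top Ax/\mu)^{1/2}$ and $|v|_*=|A^{-1}v|$. For every matrix $B$,
$$\|x\|\le|x|\le\sqrt\kappa\|x\|,\qquad|v|_*\le\|v\|/\mu,\qquad|Bv|\le L\|B\|\,|v|_*.$$
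Extend both norms to power series by summing the norms of the coefficients with weights $r^j$. We work in the Banach space of series with zero constant term and finite norm.

Define
$$\Delta\varphi(u)=\frac{\varphi_J(u)-\varphi_J(u^+)}u=\sum_{j=1}^Ja_ju^{j-1}\big(1-(1+\eta u)^{-j}\big).$$
This series has zero constant term. Since $\eta rJ\le1/2$, we have $(1-\eta r)^{-j}-1\le2\eta rj$ for $j\le J$. Hence
$$|\Delta\varphi|_*\le\frac{2\eta J}\mu|\varphi|=\frac18|\varphi|.$$
On the ball $|\varphi|\le D\le R/16$, multilinearity gives
$$|N(\varphi)-N(\tilde\varphi)|_*\le\sum_{j\ge2}j\,16^{1-j}\,|\varphi-\tilde\varphi|\le\frac17|\varphi-\tilde\varphi|.\tag{5}$$

Let $S=(I-W)^\dagger$ and $G=SW=S-Q$, so that $\|G\|=\Lambda/2$ and $\|S\|\le1+\Lambda$. Let $C=(PAP)^\dagger$ and $\Pi=I-CA$. The matrix $CA$ is the $A$-orthogonal projection onto the range of $P$. Consequently,
$$|\Pi x|\le|x|,\qquad|Cv|\le|v|_*,\qquad Q\Pi=Q,\qquad PA\Pi=0,\qquad PAC=P.$$

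Consider the map
$$\mathcal T\varphi=u\,\Pi\big(S\Delta\varphi-Gq(\varphi)\big)+C\big(\Delta\varphi-N(\varphi)\big).$$
By (3), its Lipschitz constant on the ball $|\varphi|\le D$ is at most
$$\frac{rL\|S\|}8+\frac87rL\|G\|+\frac18+\frac17\le\frac1{128}+\frac1{28}+\frac18+\frac17<\frac12.$$
Moreover, $|\mathcal T0|\le r\sqrt\kappa\|G\|\zeta_\star=D/2$. Thus $\mathcal T$ maps this ball into itself and has a fixed point $\varphi$ in it.

Applying $PA$ to $\varphi=\mathcal T\varphi$, and using $Pg=0$ and $PW=P$, gives $P(\Delta\varphi-Wq(\varphi))=0$. Applying $Q$ gives $Q\varphi=uS(\Delta\varphi-Wq(\varphi))$. Together, these yield
$$(I-W)\varphi=u\big(\Delta\varphi-Wq(\varphi)\big).$$
Substituting the definition of $\Delta$ gives (4). ∎

*Proof of Proposition 3.1.* Define
$$y_t=\Theta_t-\Theta^\star-\varphi(\gamma_t),\qquad e_{t+1}=\psi(\gamma_t)-\psi(\gamma_{t+1}).$$
Since $\|W\|\le1$ and $\gamma_t\le1/L$, the DGD update at time $t$ is $(1-\mu\gamma_t)$-Lipschitz. Also,
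$$\|\varphi(\gamma_t)\|\le\frac{\gamma_0D}r=\frac{16\Lambda\sqrt\kappa\,\zeta_\star}{\mu h}.$$
Equations (2) and (4) therefore give
$$\|y_{t+1}\|\le(1-\mu\gamma_t)\|y_t\|+\mu\gamma_t\beta_s+\|e_{t+1}\|.$$
The errors telescope coefficient by coefficient:
$$\sum_{t\ge1}\|e_t\|\le\sum_{j>J}\|a_j\|\gamma_0^j\le64^{-J-1}D_0.$$
We also have $\|y_0\|\le D_0$ and $\sum_{i<t}\mu\gamma_i\ge16J\log(1+t/b)$. It follows that
$$\|y_t\|\le(1+t/b)^{-16J}D_0+64^{-J-1}D_0+\beta_s.\tag{6}$$
For $t\ge b$, adding $\|\psi(\gamma_t)\|\le64^{-J-1}D_0$ proves the claim. ∎

### A.2 The Trajectory as a Moment Sequence

We now work under the assumptions of Theorem 3.2. In particular, $q(x)=\nabla F(\Theta^\star+x)$ for $\|x\|<R$. Let $n=2b+1\le3Jh$.

For a sequence $x=(x_t)_{0\le t<n}$ of scalars, vectors or matrices, define
$$\|x\|_{\mathcal M}=\inf\Big\{\sum_i\|c_i\|:\ x_t=\sum_ic_iz_i^t\text{ for }0\le t<n,\ \ z_i\in[-1,1]\Big\},$$
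where the sums are finite and $0^0=1$. This is a finite norm, by Vandermonde interpolation. Its unit ball is the compact convex hull of the sequences $(cz^t)_t$ with $\|c\|\le1$ and $|z|\le1$. We use three consequences.

- **(M1)** For vector sequences, $\|x\|_{\mathcal M}$ is the supremum of $\sum_t\langle p_t,x_t\rangle$ over polynomials $p(z)=\sum_{t<n}p_tz^t$ with $\sup_{[-1,1]}\|p\|\le1$. This is convex duality.
- **(M2)** The norm is submultiplicative under termwise multilinear maps of norm at most one, because $[-1,1]$ is closed under products.
- **(M3)** For $a>0$, the sequence $a/(t+a)=\int_0^1z^t\,az^{a-1}\,dz$ has norm at most one.

We shift time by $T_0=\ell h$. Set $b'=b+T_0$ and
$$\gamma'_t=\frac1{\eta(t+b')}\quad(t\ge-1),\qquad\bar\gamma=\gamma'_{-1}\le2\gamma_0 .$$
Thus $\gamma'_t=\gamma_{T_0+t}$ for $t\ge0$. Define
$$H(u)=\nabla^2F(\Theta^\star+\varphi(u)),\qquad H_t=H(\gamma'_t),\qquad\Gamma_t=(I-\gamma'_tH_t)^{-1}.$$
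As in (5), the series $H(u)-A$ has zero constant term, and the $r^j$-weighted sum of the norms of its coefficients is at most $\mu/7$. Properties (M2) and (M3) then give $\|H\|_{\mathcal M}\le2L$ and $\|\Gamma\|_{\mathcal M}\le2$.

The next lemma is the key step. It controls the linearized recursion in the moment norm.

**Lemma A.2.** *If $v_{-1}=0$ and $\Gamma_tv_t-Wv_{t-1}=c_t$ for $0\le t<n$, then $\|v\|_{\mathcal M}\le2n^3\|c\|_{\mathcal M}$.*

*Proof.* **Step 1: the adjoint equation.** Write $v_t=(t+1)x_t$ and $\Phi_t=(t+1)(\Gamma_t-I)$. The recursion becomes
$$(t+1)x_t-tWx_{t-1}+\Phi_tx_t=c_t.$$
On vector polynomials $a(z)=\sum_{t<n}a_tz^t$, define
$$\Phi a=\sum_t\Phi_ta_tz^t,\qquad\mathcal La=a+(z-W)a'+\Phi a.$$
The matrices $W$ and $\Phi_t$ are symmetric, so
$$\sum_t\langle a_t,c_t\rangle=\sum_t\langle(\mathcal La)_t,x_t\rangle.\tag{7}$$
Let $(\cdot,\cdot)$ and $\|\cdot\|_2$ denote the inner product and norm of $L^2[-1,1]$. Integration by parts gives
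$$(a,\,a+(z-W)a')=\tfrac12\|a\|_2^2+\tfrac12\langle a(1),(I-W)a(1)\rangle+\tfrac12\langle a(-1),(I+W)a(-1)\rangle\ge\tfrac12\|a\|_2^2.\tag{8}$$

**Step 2: positivity of $\Phi$.** Let $\omega_t=(b'-1)/(t+b')$. Let $\Omega$ multiply the coefficient of $z^t$ by $\omega_t$, and let $Z=I-\Omega$. Then $Za=(z\,\Omega a)'/(b'-1)$. Applying (8) with $W=0$ to $\Omega a$ gives $(\Omega a,Za)\ge0$.

Since $a=\Omega a+Za$, we obtain $\|\Omega\|\le1$ and $\|Za\|_2^2\le(a,Za)$. The second inequality is equivalent to $\|I-2Z\|\le1$. It therefore also holds for the $L^2$ adjoint, that is, $\|Z^*a\|_2^2\le(a,Za)$.

Let $E$ be a constant symmetric matrix. It commutes with $Z$ and $\Omega$. In an orthonormal eigenbasis of $E$, each scalar component of $a$ contributes a nonnegative amount to $(a,Za)$, so $|(a,EZa)|\le\|E\|(a,Za)$. The identity
$$Z\Omega^j=Z-Z(I+\dots+\Omega^{j-1})Z$$
now yields
$$|(a,EZ\Omega^ja)|\le\|E\|\big((a,Za)+j\|Z^*a\|_2\|Za\|_2\big)\le(j+1)\|E\|(a,Za).\tag{9}$$

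Put $\hat H=A^{-1/2}HA^{-1/2}$ and expand
$$A^{-1/2}H(u)(I-uH(u))^{-1}A^{-1/2}=\sum_{i\ge0}\hat H(uA\hat H)^i=I+\sum_{j\ge1}E_ju^j.$$
The $E_j$ are symmetric, because the left-hand side is symmetric for real $u$. The weighted coefficient sums of $\hat H-I$ and $uA\hat H$ are at most $1/7$ and $1/14$ respectively. Hence
$$\sum_{j\ge1}\|E_j\|r^j\le\tfrac17+\tfrac87\cdot\tfrac1{13}<1.$$
We have $(t+1)\gamma'_t=(1-\omega_t)/\eta$ and $\gamma'_t=\bar\gamma\omega_t$. Therefore
$$\Phi=\eta^{-1}A^{1/2}\Big(Z+\sum_{j\ge1}\bar\gamma^jE_jZ\Omega^j\Big)A^{1/2}.$$
Since $\bar\gamma\le r/2$, we have $(j+1)\bar\gamma^j\le r^j$. Applying (9) to $A^{1/2}a$ proves that $(a,\Phi a)\ge0$.

**Step 3: duality.** We have shown that $(a,\mathcal La)\ge\frac12\|a\|_2^2$. So $\mathcal L$ is invertible on polynomials of degree less than $n$, and $\|\mathcal L^{-1}\|\le2$.

Take $p$ as in (M1), and solve $\mathcal La=(zp)'$. Markov's inequality gives $\|a\|_2\le2\sqrt2\,n^2$. Expanding $a$ in Legendre polynomials and using Cauchy-Schwarz gives
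$$\|a\|_\infty\le\Big(\sum_{j<n}\frac{2j+1}2\Big)^{1/2}\|a\|_2=\frac n{\sqrt2}\|a\|_2\le2n^3.$$
The coefficients of $(zp)'$ are $(t+1)p_t$. By (7) and (M1),
$$\sum_t\langle p_t,v_t\rangle=\sum_t\langle a_t,c_t\rangle\le2n^3\|c\|_{\mathcal M}.$$
Taking the supremum over $p$ completes the proof. ∎

We now restore the nonlinear terms.

**Lemma A.3.** *The sequence $(\Theta_{T_0+t}-\Theta^\star)_{0\le t<n}$ has moment norm at most $17n^3D_0$.*

*Proof.* Write $\varphi_t=\varphi(\gamma'_t)$, and define
$$\mathcal N_t(y)=N(\varphi_t+y)-N(\varphi_t)-(H_t-A)y.$$
Let $e'_0=y_{T_0}$, and let $e'_t=\psi(\gamma'_{t-1})-\psi(\gamma'_t)$ for $t\ge1$. By (4), any sequence with $\|Y_t\|\le R/16$ that satisfies
$$Y_0=e'_0,\qquad Y_{t+1}=W\big(Y_t-\gamma'_tH_tY_t-\gamma'_t\mathcal N_t(Y_t)\big)+e'_{t+1}\tag{10}$$
coincides with $(y_{T_0+t})_t$. We construct such a sequence with small moment norm.

By (M2) and (M3), the sequences $\psi(\gamma'_{t-1})$ and $\psi(\gamma'_t)$ each have norm at most $32^{-J-1}D$. Changing the entry at $t=0$ costs the size of the change, by using the point $z=0$. Together with (6) and $1+\ell/J\ge2^{\ell/J}$, this gives
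$$\|e'\|_{\mathcal M}\le\|y_{T_0}\|+4\cdot32^{-J-1}D\le2\cdot32^{-\ell}D_0.$$

The series $N$ is majorized by $x\mapsto\mu x^2/(R-x)$. The second derivative of this function is at most $4\mu/R$ on $[0,R/8]$. Since $\|(\varphi_t)\|_{\mathcal M}\le D\le R/16$, property (M2) yields
$$\|\mathcal N(Y)\|_{\mathcal M}\le\frac{2\mu}R\|Y\|_{\mathcal M}^2\qquad\text{whenever }\|Y\|_{\mathcal M}\le R/16.$$

Let $B=16n^3\,32^{-\ell}D_0$. The choice of $\ell$ ensures that $n^3B\le R$, so $B\le R/16$. Given $Y$ with $\|Y\|_{\mathcal M}\le B$, define $v$ and $\tilde Y$ by $v_{-1}=0$ and
$$\Gamma_tv_t-Wv_{t-1}=e'_t-\gamma'_t\Gamma_t\mathcal N_t(Y_t),\qquad\tilde Y_t=\Gamma_t\big(v_t+\gamma'_t\mathcal N_t(Y_t)\big).$$
Lemma A.2 and $\mu\gamma_0\le2^{-10}$ give
$$\|\tilde Y\|_{\mathcal M}\le4n^3\|e'\|_{\mathcal M}+10n^3\gamma_0\|\mathcal N(Y)\|_{\mathcal M}\le\frac B2+\frac{n^3B^2}{2R}\le B.$$
By Brouwer's theorem, the continuous map $Y\mapsto\tilde Y$ has a fixed point in this finite-dimensional ball. At a fixed point,
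$$Y_t=Wv_{t-1}+e'_t,\qquad v_t=(I-\gamma'_tH_t)Y_t-\gamma'_t\mathcal N_t(Y_t),$$
which is (10). The sequence in the statement is $(\varphi_t+Y_t)$, and its norm is at most $D+B\le17n^3D_0$. ∎

### A.3 The Accelerated Rate

*Proof of Theorem 3.2.* Consider the times $t_i=(J+i)h$ for $0\le i\le J$. The Lagrange weights for evaluating a polynomial at $0$ from the nodes $\gamma_{t_i}$ are the classical Richardson weights
$$\alpha_i=\frac{(-1)^{J-i}(2J+i)^J}{i!\,(J-i)!}.$$
They satisfy $\sum_i\alpha_i=1$ and $\sum_i|\alpha_i|\le(6J)^J/J!\le17^J$. Proposition 3.1 gives
$$\Big\|\sum_i\alpha_i\Theta_{t_i}-\Theta^\star\Big\|\le(17/64)^JD_0\le3^{-J}D_0.\tag{11}$$
We now approximate this combination without computing the iterates $\Theta_{t_i}$.

Let $T_1=\lceil6J\sqrt h\rceil$. Let $\mathsf T_k$ be the Chebyshev polynomials, and let $X_j$ be a sum of $j$ independent random signs. Define
$$p_j=\mathbb E\big[\mathsf T_{\min(|X_j|,T_1)}\big].$$
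This polynomial has degree at most $\min(j,T_1)$, and $p_j(1)=1$. The identity $\mathbb E\cos(X_jx)=\cos^jx$ shows that $z^j=\mathbb E[\mathsf T_{|X_j|}(z)]$. For $j\le2b$, Hoeffding's inequality then gives
$$\sup_{[-1,1]}|p_j(z)-z^j|\le2\,\mathbb P(|X_j|>T_1)\le4e^{-T_1^2/(4b)}\le4e^{-9J}.$$

Set $w_t=0$ for $t<T_0$, and define the other weights by
$$\sum_{t=0}^{T_1}w_{T_0+t}\,z^t=\sum_{i=0}^J\alpha_i\,p_{t_i-T_0}(z).$$
Evaluating at $z=1$ shows that they sum to one. By (M1) and Lemma A.3,
$$\Big\|\widehat\Theta-\sum_i\alpha_i\Theta_{t_i}\Big\|\le17^J\cdot4e^{-9J}\cdot17n^3D_0.$$
Since $J\ge\log_2h\ge14$, we have $n\le4^J$ and $68\le2^J$. The right-hand side is therefore at most $(2176\,e^{-9})^JD_0\le3^{-J}D_0$. Adding (11) gives an error of at most $2\cdot3^{-J}D_0\le2^{-J}D_0$. ∎

*Proof of Corollary 3.3.* Take $h=\lceil2^{14}K\rceil$. If $R=\infty$, take $\ell=0$ and $J=\lceil\log_2\max(h,D_0/\epsilon)\rceil$.

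Otherwise, let $a=\log(2K+D_0/R)$. The least $\ell\ge0$ with $32^\ell\ge16(3Jh)^6D_0/R$ satisfies $\ell\lesssim a+\log J$. Take $J=\lceil\log_2(D_0/\epsilon)+C_0a\rceil$, with $C_0$ an absolute constant large enough that $J\ge\max(\ell,\log_2h)$. The bound on $T$ follows from $h\log J\le h\log\sqrt h+J\sqrt h$. ∎

## B DECENTRALIZED STOCHASTIC GRADIENT DESCENT

We need bounded weights that cancel polynomials and put little mass on the early, noisy iterates.

**Lemma B.1.** *Let $b\ge4J^2$ be an integer, let $T=32J^2b$, and let $u_t=b/(t+b)$. There are weights $(w_t)_{b\le t\le T}$ such that $\sum_tw_tp(u_t)=p(0)$ for every polynomial $p$ of degree at most $J$, and*
$$\sum_t|w_t|\le2,\qquad\sum_t|w_t|u_t\le\frac2{J^2}.$$

*Proof.* We have $u_b=1/2$ and $u_T\le1/(32J^2)$, and consecutive nodes are at most $1/(4b)$ apart. So every point of $[0,1/2]$ is within $1/(32J^2)$ of a node. For $p$ of degree at most $2J$, Markov's inequality on this interval reads $\|p'\|_\infty\le16J^2\|p\|_\infty$. Hence
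$$\|p\|_\infty\le\max_t|p(u_t)|+\tfrac12\|p\|_\infty,$$
and $|p(0)|\le2\max_t|p(u_t)|$. By the Hahn-Banach theorem, there are weights $w'_t$ with $\sum_t|w'_t|\le2$ and $\sum_tw'_tp(u_t)=p(0)$ for all such $p$.

Now consider the Fejér polynomial
$$p_0(u)=\frac{1-\mathsf T_J(1-2u)}{2J^2u},\qquad p_0(\sin^2x)=\Big(\frac{\sin Jx}{J\sin x}\Big)^2.$$
It has degree $J-1$ and $p_0(0)=1$. On $[0,1]$, it satisfies $0\le p_0\le1$ and $up_0(u)\le J^{-2}$. The weights $w_t=w'_t\,p_0(u_t)$ have all the required properties. ∎

Next, we compare DSGD with DGD. This comparison does not involve heterogeneity. We allow a sequence of doubly stochastic matrices $W_t$, with $\nu$ as in Corollary 4.3.

**Lemma B.2.** *Assume A1 and A4, and use step sizes (1). Let $\Theta_t^{\rm det}$ be the DGD iterates started from $\Theta_0$. Then*
$$\big(\mathbb E\|\Theta_t-\Theta^{\rm det}_t\|^2\big)^{1/2}\le\sigma\sqrt{2\gamma_t/\mu}+4\gamma_t\sigma\sqrt{\kappa m\nu}.$$

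*Proof.* Write $\nabla F(\Theta_t)-\nabla F(\Theta_t^{\rm det})=M_t(\Theta_t-\Theta_t^{\rm det})$, where $M_t$ is the average of the Hessian along the segment. It is symmetric, determined by the past, and satisfies $\mu I\preceq M_t\preceq LI$.

Define $z_0=0$ and
$$z_{t+1}=(W_t-P)\big((1-\mu\gamma_t)z_t-\gamma_t\xi_{t+1}\big).$$
The noise $\xi_{i+1}$ enters $z_t$ through the matrix $W_{t-1}\cdots W_i-P$, multiplied by a scalar of size $\gamma_i\prod_{i<j<t}(1-\mu\gamma_j)$. This scalar is at most $\gamma_{t-1}$, because $1-\mu\gamma_j\le\gamma_j/\gamma_{j-1}$. Orthogonality across times and clients gives
$$\mathbb E\|z_t\|^2\le2\gamma_t^2\sigma^2m\nu.$$

Let $d_t=\Theta_t-\Theta_t^{\rm det}-z_t$. Since $Pz_t=0$,
$$d_{t+1}=W_t\big((I-\gamma_tM_t)d_t-\gamma_t(M_t-\mu I)z_t\big)-\gamma_tP\xi_{t+1}.$$
In an eigenbasis of $M_t$, each coordinate of the vector to which $W_t$ is applied is a convex combination of the corresponding coordinates of $d_t$, $-z_t$ and $0$. By convexity, its squared norm is at most $(1-\mu\gamma_t)\|d_t\|^2+\gamma_tL\|z_t\|^2$.

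The last term of the recursion is conditionally centered, and $\mathbb E\|P\xi_{t+1}\|^2\le\sigma^2$. Therefore
$$\mathbb E\|d_{t+1}\|^2\le(1-\mu\gamma_t)\mathbb E\|d_t\|^2+\mu\gamma_tV_t,\qquad V_t=\frac{\gamma_t\sigma^2}\mu+2\kappa\gamma_t^2\sigma^2m\nu.$$
The schedule satisfies
$$V_{t+1}\ge\Big(1-\frac2{t+b}\Big)V_t\ge\Big(1-\frac{\mu\gamma_t}2\Big)V_t.$$
Induction from $d_0=0$ gives $\mathbb E\|d_t\|^2\le2V_t$. The triangle inequality in $L^2$ completes the proof. ∎

*Proof of Theorem 4.1.* Use the weights of Lemma B.1. Since $\gamma_t=\gamma_0u_t$, they sum to one and cancel $\varphi_J(\gamma_t)$. Proposition 3.1 gives
$$\Big\|\sum_tw_t\Theta_t^{\rm det}-\Theta^\star\Big\|\le2\big(\beta_s+64^{-J}D_0\big).$$
Lemma B.1 and the Cauchy-Schwarz inequality also give
$$\sum_t|w_t|\gamma_t\le\frac{2\gamma_0}{J^2}=\frac{1024J}{\mu T},\qquad\sum_t|w_t|\sqrt{\gamma_t}\le\sqrt{\frac{2048J}{\mu T}}.$$
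Sum the bound of Lemma B.2 with weights $|w_t|$, add the deterministic error, and divide by $\sqrt m$. ∎

*Proof of Corollary 4.2.* The choice of $J$ gives $2\cdot64^{-J}D_0\le\epsilon/4$. Take the least admissible $h$ for which each of the other three terms of Theorem 4.1 is at most $\epsilon/4$. ∎

*Proof of Corollary 4.3.* Take $\tau$ copies of every client and connect them by $W^\sharp$. This matrix is doubly stochastic. If it fixes a vector, then block $0$ of that vector is fixed by $W_{\tau-1}\cdots W_0$. That block is thus constant, and so is the whole vector. Hence $W^\sharp$ satisfies A2.

Start every copy at $\Theta_0$ and run DGD on the enlarged network. At time $t$, its block $t\bmod\tau$ equals the periodic DGD iterate. Proposition 3.1 therefore holds for the periodic iterates at multiples of $\tau$, with the stated constants. Lemma B.1, applied with $b/\tau$ in place of $b$, provides weights supported on these times. Lemma B.2 applies directly to the periodic iteration. The proof of Theorem 4.1 is then unchanged.

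For Local SGD, $W_{\tau-1}=P$ and the other matrices equal $I$. At most $\tau-1$ terms in the sum defining $\nu$ are nonzero, and each equals $m-1$. So $\nu\le\tau$.

To bound $\Lambda$, split the space into $\mathbb R^\tau\otimes\mathbf 1$ and $\mathbb R^\tau\otimes\mathbf 1^\perp$. On the first, $W^\sharp$ is a cyclic shift, whose eigenvalues other than $1$ are at distance at least $4/\tau$ from $1$. On the second, it is a contraction whose $\tau$-th power vanishes. On both subspaces, $\|(I-W^\sharp)^\dagger W^\sharp\|\le\tau$. ∎

## C LIMITS OF POST-PROCESSING

*Proof of Theorem 5.1.* By rescaling the losses and the parameter, we may assume $\mu=1$ and $\zeta=\sqrt2$. Let $W$ be the symmetric stochastic $2\times2$ matrix with second eigenvalue $\lambda=\Lambda/(\Lambda+2)$. The first problem is
$$f_1'(\theta)=2\theta-1,\qquad f_2'(\theta)=4\theta+1.$$
It has $\theta^\star=0$ and $\zeta_\star=\sqrt2$.

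**The iterates avoid the solution.** Write the two iterates as $x_t+a_t$ and $x_t-a_t$, and start from $x_0=a_0=1/3$. Then
$$x_{t+1}=(1-3\gamma_t)x_t+\gamma_ta_t,\qquad a_{t+1}=\lambda\big((1-3\gamma_t)a_t+\gamma_tx_t+\gamma_t\big).$$
Since $\gamma_t\le1/4$, both sequences stay nonnegative.

The increasing map $a\mapsto\lambda((1-3\gamma)a+\gamma)$ has the fixed point
$$\alpha(\gamma)=\frac\gamma{2/\Lambda+3\gamma}.$$
The function $\alpha$ is increasing, and $\min(\Lambda\gamma/4,\,1/6)\le\alpha(\gamma)\le1/3$. As the step sizes do not increase, induction gives $a_t\ge\alpha(\gamma_t)$.

We claim that $x_t\ge\delta_t$, where $\delta_t=\Lambda/(18(t+\Lambda))\le1/18$. This holds at $t=0$. If it holds at time $t$, then
$$x_{t+1}\ge\delta_t-3\gamma_t\delta_t+\gamma_t\min\Big(\frac{\Lambda\gamma_t}4,\frac16\Big)\ge\delta_t-\frac{9\delta_t^2}\Lambda=\delta_t\Big(1-\frac1{2(t+\Lambda)}\Big)\ge\delta_{t+1}.$$
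Up to time $T\ge\Lambda$, the first client's iterates are therefore at least $\delta=\Lambda/(36T)$. Since $36\sqrt2<51$, this proves the statement on convex combinations. The assumption on $T$ also gives $\delta\le\min(R,1/36)$.

**An invisible perturbation.** Fix a smooth function $\chi$ that is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. Choose $c\in(0,1]$, depending only on $s$, such that $c\|\chi^{(j)}\|_\infty\le1$ for $1\le j\le s$. The second problem keeps $f_2$ and replaces $f_1'$ by
$$f_1'(\theta)+cR(\delta/R)^s\,\chi(\theta/\delta).$$
For $1\le j\le s$, the $j$-th derivative of the added term is at most $R^{1-s}\delta^{s-j}\le R^{1-j}$. So A1 and A3($s$) hold. The added term vanishes on $[\delta,\infty)$, so by induction the two problems give the same iterates and gradients up to time $T$.

The solution of the second problem is $\tilde\theta=-cR(\delta/R)^s/6$. Indeed, this point lies in $[-\delta/2,0]$, where the two gradients sum to $6\theta+cR(\delta/R)^s$. The heterogeneity of this problem is $\sqrt2\,|4\tilde\theta+1|\le\sqrt2$. In both problems $\|\Theta_0-\Theta^\star\|\le1$, so $D_0\le2\sqrt2$. Undoing the rescaling proves all three properties, with $c_s=c/(6\cdot51^s)$. ∎
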